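# Hardness of the Discrete Gauss Transform for shallow circuits of limited adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove, with no complexity assumption, that the factor $(\log\frac1\varepsilon)^{\Omega(d)}$ in the cost of the Fast Gauss Transform is necessary for constant-depth linear circuits of limited adaptivity. The coefficients of such a circuit may depend arbitrarily on the $n$ sources and $n$ queries, but its graph must come from a list of $2^{\beta n}$ graphs. Let $L=\ln\frac1\varepsilon$ and fix the dimension $d$ and the depth $\Delta$. If $n\ge L^{2d}$ and $L/(1+\beta)$ is large, then $\Omega\big(n(L/(1+\beta))^{2d/\Delta}\big)$ wires are needed. For constant $\beta$ and points in $[-\sqrt L,\sqrt L]^d$, the optimum is $\Theta(nL^d)$ in depth two. For even $d$, a new circuit shows that it is $\Theta(nL^{d/2})$ in depth four.

## 1 Introduction

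The *Discrete Gauss Transform* evaluates a weighted sum of Gaussians, centered at $n$ sources in $\mathbb R^d$, at $n$ query points. Write $L=\ln\frac1\varepsilon$, where $\varepsilon$ is the allowed error. In fixed dimension, the Fast Gauss Transform of Greengard and Strain [GS91] replaces the $n^2$ kernel evaluations by $O(nL^d)$ operations.

Axiotis, Makelov and Yuan [AMY] gave evidence that a factor of this kind is unavoidable. Under the Orthogonal Vectors conjecture, they ruled out time $n^{2-\delta}L^{d^{1/2-\eta}}$ for $d$ between $6^{\omega(\log^*n)}$ and $o(\log n)$. They asked whether the exponent can be made nearly linear in $d$, and whether the dimension can be lowered. Bounds of this type concern growing $d$, and do not identify the exponent in any particular dimension.

We obtain an exponent linear in $d$, in every dimension and without a conjecture, by restricting the algorithm. The Fast Gauss Transform first extracts coarse information from the points, namely which box holds each of them. This information fixes a graph with a few layers, through which the weights are passed by linear operations. We allow any graph of depth $\Delta$ that is selected using $\beta n$ bits about the points. The coefficients are unrestricted, and computing them is free. We count only the wires.

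Fix $d$ and $\Delta$, and let the points lie in $[-\sqrt L,\sqrt L]^d$. Suppose that $n\ge L^{2d}$ and that $\Lambda=L/(1+\beta)$ exceeds a suitable constant. Our bounds on the number of wires are as follows.

| Depth | Lower bound | Upper bound |
|---|---|---|
| $2$ | $\Omega(n\Lambda^{d})$ | $O(nL^{d})$, essentially [GS91] |
| $4$ | $\Omega(n\Lambda^{d/2})$ | $O(nL^{\lceil d/2\rceil})$ |
| any $\Delta\ge3$ | $\Omega(n\Lambda^{2d/\Delta})$ | $O(n\Lambda^{d/\lfloor(\Delta-1)/2\rfloor})$, if $n\ge2^\beta L^{2d}$ |

Thus, for $\beta\le L^{o(1)}$, the optimal exponent of $L$ is exactly $d$ in depth two, and exactly $d/2$ in depth four when $d$ is even. The last row shows that, for large $n$, the lower bound has to weaken with both $\Delta$ and $\beta$.

Theorem 4.3 gives the lower bound for all parameters, including growing $d$. Corollary 4.5 transfers it to the unweighted problem of [AMY], for a fixed network of smooth nonlinear gates with controlled second derivatives. These bounds are at most of order $n^{1+1/\Delta}$ and do not apply to general algorithms, so they do not subsume the conditional ones.

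## 2 Preliminaries

Let $K(x,y)=e^{-\|x-y\|_2^2}$, and assume $L\ge1$ throughout.

**Problem 2.1** (Weighted approximate Gauss transform)**.** An *instance* consists of sources $x_1,\dots,x_n$ and queries $y_1,\dots,y_n$ in $[-\sqrt L,\sqrt L]^d$. Given weights $w\in\mathbb R^n$, compute every sum $\sum_i w_iK(x_i,y_j)$ to within $\varepsilon\|w\|_1$.

Taking $w_i=1/n$ gives the normalization of [AMY]. Confining the points to a cube only strengthens a lower bound.

**Definition 2.2** (Wiring)**.** A *wiring* is a directed acyclic graph with $n$ labeled input nodes of in-degree zero and $n$ other labeled output nodes. Its *size* is its number of edges, and its *depth* is the length of its longest path. With a complex coefficient $z_e$ on each edge, it computes the matrix

$$M_{ij}(z)=\sum_{\text{paths from input }i\text{ to output }j}\ \ \prod_{e\text{ on the path}}z_e .$$

It *serves* an instance if some $z$ gives $|M_{ij}(z)-K(x_i,y_j)|\le\varepsilon$ for all $i,j$.

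The last condition says exactly that the linear circuit solves Problem 2.1 for every $w$.

**Definition 2.3** (Adaptivity)**.** Let $\mathrm{size}_\Delta(n,d,\varepsilon,\beta)$ be the least $s$ for which there is a list of at most $2^{\beta n}$ wirings, of depth at most $\Delta$ and size at most $s$, such that every instance is served by one of them. We call $\beta\ge0$ the *adaptivity*.

### 2.1 The adaptivity of standard methods

Direct summation has $\beta=0$. So does any global factorization of a prescribed rank, whether it comes from a Taylor expansion, random features or a singular value decomposition. Assigning the points to a grid with $G$ boxes per side, as in [GS91], gives $\beta\le2d\log_2G$.

More generally, suppose that the wiring is determined by the signs of $U$ polynomials of degree at most $D$ in the coordinates, chosen in advance. There are $O(UD)^{2nd}$ sign patterns [War68], so $\beta=O(d\log(2UD))$. Wirings determined by sorting, by $k$-d trees or by comparing distances therefore have $\beta=O(d\log n)$.

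## 3 Previous work

Other conditional lower bounds for Gaussian sums appear in [ACSS20, AA22, AG24]. Saha, Xu and Ye [SXY26] extended the conditional hardness of bichromatic closest pair, the problem from which [AMY] reduce, to every efficiently constructible superconstant dimension.

Among unconditional results, Choudhury et al. [CLSS26] prove versions of the Orthogonal Vectors conjecture for restricted Boolean circuits. Tomar [Tom26] proves linear circuit lower bounds for Kronecker products of $2\times2$ matrices. The Gaussian matrix of a Boolean cube is such a product, with $d=\log_2n$. The threshold $n^{1+1/\Delta}$ for a single graph also occurs in permutation routing [PY82].

Our proof uses three classical ideas, which we prove here in the form we need.

### 3.1 Shoup and Smolensky's monomial count

The closest predecessor of our argument is due to Shoup and Smolensky [SS96]; see also [Raz10, KV19]. They show that computing a generic Vandermonde matrix *exactly* in constant depth $\Delta$ takes $\Omega(n^{1+1/\Delta})$ wires. Their starting point is the following count.

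**Lemma 3.1.** For a wiring of size $s$ and depth at most $\Delta$, all products of $u\ge1$ entries of $M(z)$ together involve at most $\big(e(1+\frac{s}{\Delta u})\big)^{\Delta u}$ monomials in $z$. The coefficients of each product are integers in $[0,2^{su}]$.

*Proof.* There are $\binom{s+\Delta u}{\Delta u}$ monomials of degree at most $\Delta u$, and $\binom ab\le(ea/b)^b$. Each entry is a sum over at most $2^s$ paths. □

### 3.2 Permutations without long decreasing subsequences

Part (b) below is the triangularity behind a standard basis in invariant theory; see [BR01].

**Lemma 3.2.** Let $m,R,t$ be positive integers with $m\le R^2/16$ and $m\mid t$. Cut $[t]$ into consecutive blocks of length $m$. Let $\Pi$ be the set of permutations of $[t]$ that preserve every block and have no decreasing subsequence of length $R+1$.

(a) We have $(m/e)^t\le|\Pi|\le m^t$.

(b) For every nonempty $\Pi'\subseteq\Pi$, there are colorings $\chi,\chi':[t]\to[R]$ such that exactly one $\pi\in\Pi'$ satisfies $\chi'\circ\pi=\chi$.

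*Proof.* (a) The upper bound is immediate. For the lower bound, note that a decreasing subsequence stays inside one block. A random permutation of a block has one of length $k=R+1$ with probability at most $\binom mk/k!\le(e^2m/k^2)^k<\frac12$. Each block thus offers at least $m!/2\ge(m/e)^m$ choices.

(b) Let $\pi^*$ be the lexicographically largest member of $\Pi'$. Let $\chi(i)$ be the length of the longest decreasing subsequence of $\pi^*$ ending at position $i$, and put $\chi'=\chi\circ(\pi^*)^{-1}$. Then $\pi^*$ is increasing on each color class.

Suppose that $\chi'\circ\pi=\chi$ and that $\pi$ first differs from $\pi^*$ at position $i$. Among the values of color $\chi(i)$ not used at earlier positions, $\pi^*(i)$ is the smallest. Hence $\pi(i)>\pi^*(i)$, and so $\pi\notin\Pi'$. □

### 3.3 Brudnyi and Ganzburg's estimate for small values

The next lemma is a variant of the multivariate Remez inequality [BG73].

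**Lemma 3.3.** Let $f$ be a real polynomial in $b$ groups of $d$ variables, of total degree at most $P\ge1$ in each group. Let $f_*$ be any one of its coefficients, and let $\theta=\frac1{2P}$. At a uniformly random point of $[-1,1]^{bd}$,

$$\mathbb E\,|f|^{-\theta}\le(9d)^b\,|f_*|^{-\theta}.$$

*Proof.* It suffices to treat $b=1$. The general case follows by integrating out one group at a time, each time passing to the coefficient of the required monomial in that group. Let $\|f\|$ be the maximum of $|f|$ on the cube.

Fix an interior point $x$ with $f(x)\ne0$. A uniform point of the cube can be written as $x+u(v-x)$, where $v$ is a random boundary point and $u\in[0,1]$ is independent of $v$, with density $du^{d-1}\le d$. For fixed $v$,

$$f(x+u(v-x))=f(x)\prod_k(1-u/\zeta_k),$$

with at most $P$ factors. Every complex $\zeta\neq0$ satisfies $\int_0^1|1-u/\zeta|^{-1/2}\,du\le4$. Indeed, the integrand is at most $\sqrt2$ if $|\zeta|\ge2$, and at most $\sqrt2\,|u-\operatorname{Re}\zeta|^{-1/2}$ otherwise. Hölder's inequality now gives $\mathbb E|f|^{-\theta}\le4d|f(x)|^{-\theta}$. Since $x$ was arbitrary, $\mathbb E|f|^{-\theta}\le4d\|f\|^{-\theta}$.

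Next let $x,x'$ be real vectors such that all coordinates of $x+\mathrm ix'$ have modulus at most $\frac12$. The polynomial $u\mapsto f(x+ux')$ is bounded by $\|f\|$ on $[-1,1]$. By Bernstein's growth lemma, it is bounded by $(1+\sqrt2)^P\|f\|$ at $u=\mathrm i$. Cauchy's estimate yields $|f_*|\le2^P(1+\sqrt2)^P\|f\|\le5^P\|f\|$. Finally, $4\sqrt5<9$. □

## 4 The hardness of the Gauss transform in bounded depth

Lemma 3.1 produces a polynomial of degree about $n$ that vanishes on every matrix computed by a small wiring. This alone says little about approximation. Its value at a Gaussian matrix can be exponentially small in $n$, and hence far smaller than $\varepsilon$.

We therefore borrow the Thue–Siegel device of an auxiliary polynomial with small integer coefficients and a high order of vanishing. An error of $\varepsilon$ then contributes only $\varepsilon^{\Omega(n)}$. Throughout this section, $c=10^{-6}$.

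### 4.1 From a small wiring to an auxiliary polynomial

Let $R$ be a positive integer and $\nu=\min\{n,R^2\}$. Consider a wiring of depth at most $\Delta$ and size

$$s\le\Delta n\,(c\,\nu^{1/\Delta}-1).\tag{1}$$

Put $m=\min\{n,\lfloor R^2/16\rfloor\}$ and $t=m\lfloor n/m\rfloor$. Inequality (1) forces $\nu\ge10^6$, so $m\ge\nu/32$. Also $t\ge n/2$, and $s\le\Delta n(n^{1/\Delta}-1)\le n^2\le4t^2$. Let $\Pi$ be as in Lemma 3.2.

**Lemma 4.1.** There is a nonzero polynomial

$$Q(Z)=\sum_{\pi\in\Pi}\gamma_\pi\prod_{i=1}^tZ_{i\pi(i)},\qquad\gamma_\pi\in\{-1,0,1\},$$

with the following property. If the wiring computes $M$, and $|M_{ij}|\le2$ and $|E_{ij}|\le2\varepsilon$ for all $i,j$, then

$$|Q(M+E)|\le(4m\sqrt\varepsilon)^t.$$

*Proof.* For $I\subseteq[t]$ and a map $\phi:I\to[t]$ that keeps each element in its block, define

$$Q_{I,\phi}(Z)=\sum_{\pi\in\Pi:\ \pi|_I=\phi}\gamma_\pi\prod_{i\in[t]\setminus I}Z_{i\pi(i)}.$$

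We require $Q_{I,\phi}(M(z))$ to vanish identically in $z$ whenever $|I|<t/2$. This is a homogeneous linear system in the $\gamma_\pi$, with one equation for each $I$, $\phi$ and monomial in $z$.

*Counting equations.* Put $H=\big(e(1+\frac{4s}{\Delta n})\big)^\Delta$. By (1),

$$H\le(4ec)^\Delta\nu\le128ec\,m\le m/2000.$$

If $|I|=r<t/2$, then $t-r\ge n/4$, so Lemma 3.1 bounds the number of monomials by $H^{t-r}$. The number of equations is therefore at most

$$\sum_{r<t/2}\binom trm^rH^{t-r}\le2^t(mH)^{t/2}\le\Big(\frac{2m}{\sqrt{2000}}\Big)^t\le\frac{|\Pi|}{8^t},$$

where the last step uses Lemma 3.2(a).

*Finding a small solution.* On $\{0,1\}^\Pi$, the left side of each equation takes at most $|\Pi|2^{st}+1\le2^{6t^3}$ values. Since $6t^3<8^t$, the left sides jointly take fewer than $2^{|\Pi|}$ values. Two distinct vectors must give the same values, and we let $\gamma$ be their difference.

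*Bounding the value.* We have

$$Q(M+E)=\sum_{I,\phi}Q_{I,\phi}(M)\prod_{i\in I}E_{i\phi(i)},$$

and only the terms with $|I|\ge t/2$ survive. They expand into at most $2^t|\Pi|\le(2m)^t$ products. Each product has modulus at most $2^{t-|I|}(2\varepsilon)^{|I|}\le2^t\varepsilon^{t/2}$. □

### 4.2 From the auxiliary polynomial to the Gauss transform

**Lemma 4.2.** Let $p$ be an integer with $1\le p\le L/(512\ln2d)$, and put

$$R=\binom{p+d}d,\qquad\lambda=\frac L{4p},\qquad\rho^2=\frac{2p}d\,e^{-\lambda-1}.$$

Draw all sources and queries independently and uniformly from $[-\rho,\rho]^d$. A wiring of depth at most $\Delta$ that satisfies (1) serves this instance with probability at most $e^{-nL/(128p)}$.

*Proof.* Note that $\rho\le\sqrt L$ and $\lambda\ge1$. Write $x_i=\rho\xi_i$ and $y_j=\rho\eta_j$. Put $\tau=2\rho^2$ and $a=d\tau=4pe^{-\lambda-1}\le p$. We truncate $e^{\tau\langle\xi,\eta\rangle}$ to

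$$T(\xi,\eta)=\sum_{k\le4p}\frac{\tau^k\langle\xi,\eta\rangle^k}{k!}=\sum_{\alpha\in\mathbb N^d,\ |\alpha|\le4p}\frac{\tau^{|\alpha|}}{\alpha!}\,\xi^\alpha\eta^\alpha .$$

For $\xi,\eta\in[-1,1]^d$, the error is at most $\sum_{k>4p}(ea/k)^k\le\sum_{k>4p}e^{-\lambda k}\le\varepsilon$.

Take $Q$ from Lemma 4.1, and let $f$ be its value at the matrix $(T(\xi_i,\eta_j))_{i,j\le t}$. This is a real polynomial of degree at most $4p$ in each of $2t$ points.

*The polynomial $f$ is small on served instances.* Suppose the wiring computes a matrix $M$ that is entrywise within $\varepsilon$ of the Gaussian matrix. Then $|M_{ij}|\le2$, and $M$ is entrywise within $2\varepsilon$ of

$$\widetilde K_{ij}=e^{-\|x_i\|^2-\|y_j\|^2}\,T(\xi_i,\eta_j).$$

Every monomial of $Q$ uses each of the first $t$ rows and columns once. Hence $f=Q(\widetilde K)\prod_{i\le t}e^{\|x_i\|^2+\|y_i\|^2}$. Using $4m\le R^2\le(2d)^{2p}$, we get

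$$|f|\le(4m\,e^a\sqrt\varepsilon)^t\le\mu,\qquad\text{where }\mu=\big((2d)^{2p}e^{p}e^{-L/2}\big)^t .$$

*The polynomial $f$ has a much larger coefficient.* Identify $[R]$ with the multi-indices of degree at most $p$, and apply Lemma 3.2(b) to the support of $\gamma$. The monomial $\prod_i\xi_i^{\chi(i)}\prod_j\eta_j^{\chi'(j)}$ occurs in $\prod_iT(\xi_i,\eta_{\pi(i)})$ precisely when $\chi'\circ\pi=\chi$. So exactly one permutation contributes to its coefficient $f_*$ in $f$. For $|\alpha|\le p$ we have $\alpha!\le p^{|\alpha|}$, and also $\tau/p\ge e^{-\lambda}/d$. Therefore

$$|f_*|=\prod_{i\le t}\frac{\tau^{|\chi(i)|}}{\chi(i)!}\ge\big(e^{-\lambda}/d\big)^{pt}=\big(d^{-p}e^{-L/4}\big)^t .$$

*Small values are rare.* Apply Markov's inequality and Lemma 3.3, with $\theta=\frac1{8p}$:

$$\Pr[|f|\le\mu]\le(9d)^{2t}\Big(\frac\mu{|f_*|}\Big)^{\theta}\le\Big(81d^2(2d)^{3/8}e^{1/8}e^{-L/(32p)}\Big)^t\le\Big((2d)^8e^{-L/(32p)}\Big)^t .$$

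The assumption on $p$ gives $(2d)^8\le e^{L/(64p)}$. Since $t\ge n/2$, the lemma follows. □

This probability is small enough for a union bound over exponentially many wirings, which gives our main result.

**Theorem 4.3.** For all $n,d,\Delta\ge1$ and $\beta\ge0$,

$$\mathrm{size}_\Delta(n,d,\varepsilon,\beta)>\Delta n\left(c\,\min\left\{n,\binom{p+d}d^2\right\}^{1/\Delta}-1\right),\qquad p=\left\lfloor\frac L{512(\beta+\ln2d)}\right\rfloor .$$

*Proof.* The right side is negative if $p=0$. Otherwise, take any $2^{\beta n}$ wirings of depth at most $\Delta$ that satisfy (1). The random instance of Lemma 4.2 is served by one of them with probability at most $2^{\beta n}e^{-4n(\beta+\ln2)}\le16^{-n}$. □

**Corollary 4.4.** Fix $\Delta$.

(a) If $d$ is fixed, $n\ge L^{2d}$, and $\Lambda=L/(1+\beta)$ is large enough, then $\mathrm{size}_\Delta=\Omega(n\Lambda^{2d/\Delta})$.

(b) If $d(\beta+\ln2d)\le L^{1-\delta}$ for a fixed $\delta>0$, and $n,L$ are large enough, then $\mathrm{size}_\Delta=\Omega\big(n\min\{n,L^{\delta d}\}^{1/\Delta}\big)$, uniformly in $d$.

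(c) If $d\ge L^2$ and $\beta\le\ln2d\le L/1024$, and $n,L$ are large enough, then $\mathrm{size}_\Delta=\Omega\big(n\min\{n,\varepsilon^{-1/4096}\}^{1/\Delta}\big)$.

*Proof.* For (a) and (b), use $\binom{p+d}d\ge(p/d)^d$. In (a) we have $p=\Theta(\Lambda)$, and in (b) we have $p/d\ge L^{\delta/2}$. In (c), $L/(2048\ln2d)\le p\le\sqrt d$, so $\binom{p+d}d^2\ge(d/p)^{2p}\ge d^p\ge e^{L/4096}$. □

Part (c) is the regime of random Fourier features [RR07], whose cost is polynomial in $1/\varepsilon$.

### 4.3 Removing the weights

In the problem of [AMY], all weights equal $1/n$ and the points are the only input. One extra coordinate can take over the role of the weights.

A *smooth network* on a wiring stores the $i$-th source point at input $i$. Every other node stores one real number, which is a $C^2$ function of what its predecessors store. These functions may depend arbitrarily on the queries.

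**Corollary 4.5.** For each $d$ there is a $\kappa>0$ such that the following holds. Let $0<\sigma\le1$ and $\varepsilon\le(\sigma/6n)^8$. Suppose that a smooth network of depth at most $\Delta$ outputs each $F(y_j)=\frac1n\sum_iK(x_i,y_j)$ to within $\varepsilon$, for all sources and queries in $[0,\sigma]^{d+1}$. Suppose also that, on this domain, the second derivatives of its outputs in the source coordinates have modulus at most $\varepsilon^{-1/2}$. Then its size exceeds

$$\Delta n\big(c\min\{n,(p/d)^{2d}\}^{1/\Delta}-1\big),\qquad p=\lfloor\kappa L/\ln(L/\sigma)\rfloor .$$

*Proof.* Use sources $(x_i,u_i)$ and queries $(y_j,\sigma)$, where $x_i,y_j\in[0,\sigma]^d$. Let $g_j$ be the error of output $j$. Then $|g_j|\le\varepsilon$ and $|\partial^2g_j/\partial u_i^2|\le3\varepsilon^{-1/2}$. Taylor's formula with step $\varepsilon^{3/4}\le\sigma$ gives $|\partial g_j/\partial u_i|\le4\varepsilon^{1/4}$ at $u=0$. At that point, the derivative of the exact answer is $\frac{2\sigma}ne^{-\sigma^2}K(x_i,y_j)$.

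By the chain rule, the wiring computes the Jacobian of the outputs with respect to $u$, with partial derivatives of the gates as coefficients. Multiply the coefficients on edges leaving the inputs by $ne^{\sigma^2}/(2\sigma)$. The resulting matrix is within $6n\varepsilon^{1/4}/\sigma\le\varepsilon^{1/8}$ of $(K(x_i,y_j))$. So the wiring serves every instance in $[0,\sigma]^d$ with error $\varepsilon^{1/8}$.

We may assume $p\ge1$. For small $\kappa$, Lemma 4.2 applies with $L/8$ in place of $L$, and its cube satisfies $\rho^2\le Le^{-L/(32p)}\le\sigma^2/4$. A translate of that cube fits inside $[0,\sigma]^d$, and $K$ is translation invariant. Hence the wiring violates (1). □

If the outputs are polynomials of degree at most $D$, as in an arithmetic circuit, Markov's polynomial inequality bounds their second derivatives by $8D^4/\sigma^2$. The derivative hypothesis is then automatic once $\varepsilon\le\sigma^4/(64D^8)$.

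### 4.4 Barriers to a stronger lower bound

In fixed dimension, adaptivity $O(L)$ is no restriction. Rounding the points to $O(L)$ bits turns any family of circuits with error $\varepsilon/2$ into a family with error $\varepsilon$ and that adaptivity. Corollary 4.4 retains an exponent linear in $d$ up to $\beta=L^{1-\delta}$.

For $n\ge2^\beta L^{2d}$ and depth at least three, Theorem 5.5 shows that the loss as $\beta$ approaches $L$ is real. For $n$ polynomial in $L$, we do not know whether adaptivity helps. Our union bound cannot decide this, because the number of wirings of size $kn$ is exponential in $kn$.

## 5 Circuits for the Gauss transform

We now show how close Theorem 4.3 is to the truth. In this section $d$ and the depth are fixed, and hidden constants depend on them. We count wires only, and make no claim about numerical stability or the cost of finding the coefficients.

**Lemma 5.1.** Let $G\ge1$ and $q=\lceil(17L+\ln8d)/\ln2G\rceil$. For any two axis-parallel cubes $C,C'$ of side $2\sqrt L/G$, there are univariate polynomials $\varphi_1,\dots,\varphi_d$ of degree less than $q$ such that

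$$\Phi(x,y)=\prod_{k=1}^d\varphi_k\big(x^{(k)}-y^{(k)}\big)$$

is within $\varepsilon/2$ of $K$ on $C\times C'$. Here $x^{(k)}$ is the $k$-th coordinate of $x$.

*Proof.* Each difference $x^{(k)}-y^{(k)}$ ranges over an interval of radius $2\sqrt L/G$. On the complex disk of radius $4\sqrt L$ with the same center, $|e^{-z^2}|\le e^{16L}$. So the Taylor polynomial of degree less than $q$ has error at most $2e^{16L}(2G)^{-q}\le\varepsilon/(4d)$ on the interval. The product has error at most $(1+\frac\varepsilon{4d})^d-1\le\varepsilon/2$. □

The kernel is 1-Lipschitz in each argument. We spend the remaining error $\varepsilon/2$ on moving each point slightly within its cube, so that all coordinates become algebraically independent. It then suffices to compute $\Phi$ exactly.

The perturbation gives an *interpolation property*. On any set of at most $r^k$ points of $\mathbb R^k$ with algebraically independent coordinates, every function agrees with a polynomial of degree less than $r$ in each variable. This holds because a maximal minor of the interpolation matrix is a nonzero integer polynomial in the coordinates.

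### 5.1 Depth two: the Fast Gauss Transform

**Lemma 5.2** (after [GS91])**.** A single wiring of depth two and size $O((n_1+n_2)L^d)$ serves all instances with $n_1$ sources and $n_2$ queries.

*Proof.* Take $G=1$ and write $\Phi(x,y)=\sum_\alpha x^\alpha\Phi_\alpha(y)$. Use one middle node for each of the $q^d$ exponents $\alpha$. □

### 5.2 Depth four: halving the exponent

The next circuit has the layout of a butterfly factorization [MB96]. The sources apply one half of the kernel's factors, and the queries apply the other half.

**Theorem 5.3.** A single wiring of depth at most four and size $O((n_1+n_2)L^{\lceil d/2\rceil})$ serves all instances with $n_1$ sources and $n_2$ queries.

*Proof.* If $d$ is odd, append a zero coordinate before perturbing. Take $G=1$ and $k=q^{d/2}$. If $\min\{n_1,n_2\}<k$, connect every source directly to every query, using at most $k(n_1+n_2)$ edges.

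Otherwise, split the coordinates into halves, $x=(x',x'')$ and $y=(y',y'')$, so that $\Phi(x,y)=\Phi'(x',y')\Phi''(x'',y'')$. Divide the sources, by index, into $\lceil n_1/k\rceil$ groups $X$ of at most $k$ points. Divide the queries into groups $Y$ in the same way.

By the interpolation property, applied coefficient by coefficient, there are polynomials $b_X(u,v)$ and $c_Y(u,v)$ in $u,v\in\mathbb R^{d/2}$, of degree less than $q$ in each variable, such that

$$b_X(x',v)=\Phi''(x'',v)\quad(x\in X),\qquad c_Y(u,y'')=\Phi'(u,y')\quad(y\in Y).$$

For $x\in X$ and $y\in Y$, the product $b_Xc_Y$ takes the value $\Phi(x,y)$ at $(x',y'')$. It has degree less than $2q$ in each variable. Let $\Gamma=[2q]^{d/2}$, with Lagrange basis $(\ell_u)_{u\in\Gamma}$. Then

$$\Phi(x,y)=\sum_{u,v\in\Gamma}\ell_u(x')\,b_X(u,v)\,c_Y(u,v)\,\ell_v(y'').$$

Create nodes $(X,u)$, $(u,v)$ and $(Y,v)$, and join them as

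$$x\longrightarrow(X,u)\longrightarrow(u,v)\longrightarrow(Y,v)\longrightarrow y,$$

with the four factors above as coefficients. There is exactly one path from $x$ to $y$ for each pair $(u,v)$, so the circuit computes $\Phi$.

**Size:** There are $(n_1+n_2)|\Gamma|+(\lceil n_1/k\rceil+\lceil n_2/k\rceil)|\Gamma|^2=O((n_1+n_2)k)$ edges. □

Neither of these two circuits needs the points to be confined to a cube.

**Corollary 5.4.** For arbitrary points in $\mathbb R^d$, adaptivity $O(\log n)$ allows size $O(nL^d)$ in depth two and size $O(nL^{\lceil d/2\rceil})$ in depth four.

*Proof.* Tile space by boxes of side $\sqrt L$; compare [BIMW21, Appendix A]. The kernel is at most $\varepsilon$ between boxes that do not touch. Two equal or touching boxes fit in a translate of $[-\sqrt L,\sqrt L]^d$. Use Lemma 5.2 or Theorem 5.3 for each such ordered pair that contains a source and a query. Every point takes part in at most $3^d$ pairs.

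The wiring is determined by the box indices of the points, even after gaps longer than two along each axis are shortened to two. So at most $(4n)^{2nd}$ wirings occur. □

### 5.3 Larger depth

Our last circuit evaluates polynomials using interpolants precomputed for groups of points, an idea used in [NRS20, HL21]. To keep the depth small, we combine it with the folding step of the fast Fourier transform, in the form used in [BBHR18].

**Theorem 5.5.** For fixed $h\ge1$ and $0\le\beta\le L$, with $\Lambda=L/(1+\beta)$,

$$\mathrm{size}_{2h+1}(n,d,\varepsilon,\beta)=O\big(n\Lambda^{d/h}+2^\beta L^{2d}\big).$$

*Proof.* Cut the domain into $G^d$ equal cells, where $G=\lfloor2^{\beta/(2d)}\rfloor$. The wiring will depend only on which cell holds each point, so at most $G^{2nd}\le2^{\beta n}$ wirings occur. In Lemma 5.1 we have $q=O(\Lambda)$.

Put $r=\lceil q^{1/h}\rceil$. For $0\le k<h$, let $\Gamma_k$ be the set of $d$-tuples of $(hr^{h-k})$-th roots of unity. Below, degrees refer to each variable separately, and integer powers of vectors are taken coordinatewise.

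Let $Z_0$ be the set of sources, or the set of queries, in one cell. We first build a circuit of depth $h$ that maps $f|_{\Gamma_0}$ to $f|_{Z_0}$ for every polynomial $f$ of degree less than $r^h$.

Level $0$ has the single group $Z_0$. For $1\le k<h$, the groups of level $k$ are consecutive runs of $r^{(h-k)d}$ points, the last possibly shorter. For each group $Z$ of level $k$, the circuit holds the values on $\Gamma_k$ of a polynomial $f_Z$ with

$$\deg f_Z<(k+1)r^{h-k},\qquad f_Z(x^{r^k})=f(x)\quad(x\in Z).$$

We start with $f_{Z_0}=f$. Let $Z'$ be a group of level $k\ge1$ inside a group $Z$ of level $k-1$. Write

$$f_Z(u)=\sum_{\alpha\in\{0,\dots,r-1\}^d}u^\alpha f_{Z,\alpha}(u^r),\qquad\deg f_{Z,\alpha}<kr^{h-k}.$$

By the interpolation property, there are polynomials $g_\alpha$ of degree less than $r^{h-k}$ with $g_\alpha(x^{r^k})=(x^{r^{k-1}})^\alpha$ for all $x\in Z'$. Then $f_{Z'}=\sum_\alpha g_\alpha f_{Z,\alpha}$ has both required properties. For $v\in\Gamma_k$, Fourier inversion gives

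$$f_{Z'}(v)=r^{-d}\sum_{u\in\Gamma_{k-1}:\ u^r=v}\Big(\sum_\alpha g_\alpha(v)u^{-\alpha}\Big)f_Z(u).$$

This is one layer of fan-in $r^d$, with coefficients independent of $f$. At level $h-1$ the degrees are less than $hr$. A final layer of fan-in $(hr)^d$ therefore recovers each $f(x)$ by interpolation from $\Gamma_{h-1}$.

Use this circuit for the queries of every cell. For the sources of every cell, use it with all edges reversed. For every pair of cells $C,C'$, join node $u\in\Gamma_0$ of the source circuit of $C$ to node $v\in\Gamma_0$ of the query circuit of $C'$. Give this edge the coefficient $\Phi(u,v)$, where $\Phi$ is the polynomial of Lemma 5.1 for $C,C'$. Applying the evaluation property in each argument shows that the entry for $x\in C$ and $y\in C'$ is $\Phi(x,y)$. The depth is $2h+1$.

**Size:** Each layer of an evaluation circuit has at most $|Z_0|(hr)^d+|\Gamma_0|$ edges, and $|\Gamma_0|=O(q^d)$. The middle layer has $G^{2d}|\Gamma_0|^2=O(2^\beta L^{2d})$ edges. Since $r^d=O(\Lambda^{d/h})$, summing over cells gives the bound. □

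Together with Corollary 4.4(a), these constructions give the table in Section 1. The exact exponent remains open in depth three, in depth four for odd $d$, and in depths above four.
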